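# Strongly Rayleigh Randomized Roundings with Cardinality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doerr (STACS 2006) reduced negatively correlated randomized rounding under totally unimodular hard constraints to the case of $\{0,\frac12\}$ vectors. We strengthen this reduction when negative correlation is required inside cardinality constraints. If all $\{0,\frac12\}$ vectors have roundings that are pairwise negatively correlated inside these constraints, then every vector in $[0,1]^n$ has a rounding that is strongly Rayleigh inside all of them simultaneously. This gives negative association and concentration of all Lipschitz functions within each of these constraints. The hypothesis is also necessary. The rounding can be sampled exactly with an expected polynomial number of arithmetic operations and biased coin flips.

## 1 Introduction and Results

An algorithm that starts from a linear relaxation has to turn a fractional vector $x$ into an integral vector $y$. Rounding the coordinates independently [RT87] keeps many functions of $y$ close to their expectations, but it breaks the constraints that must hold exactly. This paper asks how much of the behaviour of independent variables can be kept when such constraints are enforced.

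### 1.1 Rounding under Hard Constraints

A *cardinality constraint* asks that the sum of a set of variables be preserved, up to rounding it to an adjacent integer. Srinivasan [Sri01] gave negatively correlated roundings for one such constraint. Gandhi, Khuller, Parthasarathy and Srinivasan [GKPS06] treated the degree constraints of a bipartite graph, with negative correlation at each vertex.

Doerr [Doe06, Theorem 1] proved a general reduction. For any totally unimodular system, negatively correlated roundings of the $\{0,\frac12\}$ vectors yield such roundings of all vectors of finite binary length. Later work extended dependent rounding to matroids [CVZ10], proved tail bounds for submodular and matrix-valued functions [HO14], and accelerated the rounding of flows [KP15]. Another line of research makes the pairwise inequality quantitatively stronger for assignment problems; see [HLRV26].

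### 1.2 Stronger Negative Dependence

Negative correlation is a weak property. Section 7 of [Doe06] points out that the roundings constructed there are not negatively associated. Conditioning some variables to be one can even make it more likely that others are all one.

The *strong Rayleigh property* of Borcea, Brändén and Liggett [BBL09] excludes these effects. It also implies concentration of Lipschitz functions [PP14]. For a single cardinality constraint, Srinivasan's procedure with a fixed order is conditionally negatively associated [DJR07], and in fact strongly Rayleigh [BJ12]. We know of no published counterpart for general systems of overlapping cardinality constraints.

### 1.3 Our Contribution

**A stronger reduction.** Take any totally unimodular system and select any of its cardinality constraints. We show that pairwise negative correlation inside the selected constraints, for $\{0,\frac12\}$ vectors only, suffices to obtain the strong Rayleigh property inside all of them, for all vectors (Theorem 1). Both the disjoint and the bipartite setting of [Doe06] are covered. Arbitrary families of sets outside the constraints are not; see Section 6.

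**Structure.** The main step is a reduction to circulations in graphs. We use Seymour's decomposition theorem [Sey80a] and the two paths theorem [Sey80b] to cut the system without destroying negative dependence. The closest earlier structural result is Seymour's description of triples that lie in no circuit of a highly connected binary matroid [Sey86]. We have to treat many sets at once, with no connectivity assumption.

**Exact generation.** For circulations we use the arborescence-weighted distribution of Niazadeh, Paes Leme and Schneider [NPS22], which generalizes Sampford sampling. We prove that it is strongly Rayleigh at every vertex and sample it exactly. For bipartite edge weights this takes expected time $O(|V||E|^2\log|E|)$.

## 2 Randomized Rounding, Constraints and Stability

Write $\{r\}=r-\lfloor r\rfloor$. A *randomized rounding* of $r\in\mathbb R$ is a random variable with values in $\{\lfloor r\rfloor,\lceil r\rceil\}$ and mean $r$. For vectors the term applies coordinatewise. Given an $m_B\times n$ matrix $B$ and a family $\mathcal S\subseteq2^{[n]}$ closed under subsets, [Doe06] requires the following.

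- **(A1)** $y$ is a randomized rounding of $x$.
- **(A2)** $By$ is a randomized rounding of $Bx$.
- **(A3)** $\Pr(\forall j\in S:y_j=b)\le\prod_{j\in S}\Pr(y_j=b)$ for all $S\in\mathcal S$ and $b\in\{0,1\}$.

As noted there, (A1) and (A2) can be met for all $x\in\{0,\frac12\}^n$ only if $B$ is totally unimodular.

A real polynomial is *stable* if it has no zero with all variables in the open upper half-plane. A binary random vector $y$ is *strongly Rayleigh* if $E\prod_jt_j^{y_j}$ is stable. We use these facts [BBL09, COSW04].

- Stability is preserved by products and by substituting positive linear combinations of variables for variables. It is also preserved by extracting the coefficient of a power of a variable, unless the result is zero.
- The strong Rayleigh property passes to subvectors, to independent unions, and to the vector $1-y$.
- For a connected graph, the sum $\sum_T\prod_{e\notin T}t_e$ over its spanning trees is stable.

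A strongly Rayleigh vector is negatively associated, also after conditioning on some coordinates [BBL09]. That is, non-decreasing functions of disjoint sets of coordinates have non-positive covariance. This implies (A3). Moreover, if $F$ is 1-Lipschitz for the Hamming distance and $\mu=E\sum_jy_j$, then [PP14]
$$\Pr(|F-EF|>a)\le5\exp\Big(-\frac{a^2}{16(a+2\mu)}\Big).\tag{1}$$

In running times, an arithmetic operation, a comparison and a biased coin flip each cost one unit.

**Theorem 1.** *Let $B$ be totally unimodular. Let $R$ index a set of rows of $B$ with entries in $\{0,1\}$, and let $S_i$, $i\in R$, be their supports. The following are equivalent.*

*(a) Every $x\in\{0,\frac12\}^n$ has a rounding $y$ satisfying (A1), (A2) and $\Pr(y_j=y_k=1)\le x_jx_k$ for all distinct $j,k$ in a common $S_i$.*

*(b) Every $x\in[0,1]^n$ has a rounding $y$ satisfying (A1) and (A2) such that $(y_j)_{j\in S_i}$ is strongly Rayleigh for every $i\in R$.*

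*If they hold, a rounding as in (b) can be sampled exactly in expected time polynomial in $n$ and $m_B$.*

Clearly (b) implies (a). Section 3 reduces the converse to the next theorem, which is proved in Section 4. Each edge of a graph gives two opposite arcs $a,\bar a$. A *circulation* is a function $\xi$ on the arcs with $\xi(\bar a)=-\xi(a)$ and zero net outflow at each vertex.

**Theorem 2.** *Let $\xi$ be a circulation in a loopless multigraph with vertex set $V$ and $m$ edges. There is a random integral circulation $\eta$ that is a randomized rounding of $\xi$ and has the following property. For every vertex, the variables $\eta(a)-\lfloor\xi(a)\rfloor$ on its outgoing arcs are strongly Rayleigh. Given the fractional parts of $\xi$, it can be sampled exactly in expected time $O(|V|m^2\log m)$.*

By complementing, the same property holds for incoming arcs.

## 3 Reduction to Circulations

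### 3.1 Systems and Stars

We refer to [Oxl11] for standard matroid theory and write $\langle J\rangle$ for linear span.

A *system* is a finite set $N=-N$ of nonzero vectors spanning a real space $W$, such that all bases in $N$ have the same determinant up to sign. The pairs $\pm e$ form a simple regular matroid, which determines $N$ up to linear isomorphism. Symmetric subsets of $N$ are systems in their span. For $J\subseteq N$, the nonzero images of $N$ in $W/\langle J\rangle$ form a system $N/J$, called a *contraction*. A two-dimensional system is either $\{\pm a,\pm b\}$ or a *triangle* $\{\pm a,\pm b,\pm(a+b)\}$.

A *graphic* system consists of the vectors $(u,v):=\mathbf 1_u-\mathbf 1_v$ for the edges $uv$ of a graph. A *cographic* system consists of the arcs of a graph, viewed as linear functions on its circulations.

Call $e,f\in N$ *linked* if $e\equiv f\not\equiv0$ modulo $\langle J\rangle$ for some $J\subseteq N$. In a graphic system, $(a,b)$ and $(c,d)$ are linked whenever there are vertex-disjoint paths from $a$ to $c$ and from $b$ to $d$. Paths may consist of one vertex. A *star* is a set of pairwise unlinked vectors of $N$ with sum zero.

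**Lemma 1.** *Let $S\subseteq N$ be pairwise unlinked.*

*(i) In a one-dimensional contraction, at most two members of $S$ have nonzero image.*

*(ii) If at least four members have nonzero image in a two-dimensional contraction, then this contraction is $\{\pm a,\pm b\}$, and each of its vectors is the image of exactly one member.*

*(iii) If the matroid of $N$ is connected and $S$ is a star, then no nonempty proper subset of $S$ has sum zero.*

*Proof.* No two members have the same nonzero image, which gives (i). In a triangle, each nonzero member survives in two of the three one-dimensional contractions. By (i) there are at most three such members, and (ii) follows.

For (iii), suppose $S$ splits into two nonempty parts with sum zero. Any two elements of a connected matroid lie in a common cocircuit. So in some one-dimensional contraction both parts have a nonzero member. Each part then has two, contradicting (i). □

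A *rounding* of $\xi\in W^*$ is a random $\eta\in W^*$ such that $\eta(e)$ is a randomized rounding of $\xi(e)$ for all $e\in N$. It is *strongly Rayleigh on $S$* if $(\eta(e)-\lfloor\xi(e)\rfloor)_{e\in S}$ is.

**Theorem 3.** *Given a system, a list of stars and $\xi\in W^*$, one can sample in expected polynomial time a rounding of $\xi$ that is strongly Rayleigh on every listed star.*

*Proof of Theorem 1 from Theorem 3.* Let $N$ consist of the unit vectors $e_j$, the nonzero rows $b_i$ of $B$, and their negatives. It is a system because $B$ is totally unimodular. It suffices to show that (a) makes $\{e_j:j\in S_i\}\cup\{-b_i\}$ a star for each nonzero row $i\in R$.

Suppose two of its members are linked. Extend $J$ to span a hyperplane that misses them. Let $z\in\mathbb R^n$ be the functional that vanishes on this hyperplane and is one on both members. Its values on $N$ lie in $\{0,\pm1\}$. If one of the members is $-b_i$, then two coordinates of $z$ in $S_i$ equal $-1$. In either case $z_j=z_k\ne0$ for some distinct $j,k\in S_i$.

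Put $x=\frac12|z|$, coordinatewise. Since $x-z/2$ is integral, $x$ takes integral values on $J$. By (A1) and (A2), $y-x$ vanishes on $J$, so it is a multiple of $z$. Hence $y_j=y_k$ and $\Pr(y_j=y_k=1)=\frac12>\frac14$, contradicting (a). □

### 3.2 Separations

A *separation of order $k$* is a pair of proper subspaces $W_1,W_2$ of $W$ with $N\subseteq W_1\cup W_2$ and $\dim(W_1\cap W_2)=k$. If there is no separation of smaller order, then $N\setminus W_2$ spans $W_1$, since otherwise we could shrink $W_1$. A star *crosses* the separation if it lies in neither subspace.

Call $N$ *3-connected* if it has no separation of order at most one. Its matroid is then 3-connected in the usual sense.

Suppose $u_1,u_2,u_3\in N$ are independent and their differences lie in a hyperplane $W'$. Suppose also that the $\pm u_i$ are exactly the members of $N$ outside $W'$. We call the $u_i$ the *legs* of a *claw*. Replacing them by the triangle $\{u_i-u_j:i\neq j\}$ gives a system in $W'$, and it creates no new links among the members of $N\cap W'$. To see both facts, take an independent set with zero, one or two of the differences, and replace these by one, two or three legs. This adds one leg to the span and, for bases, preserves the determinant up to sign and a fixed normalization.

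We also use Tutte's linking theorem [Tut65] in the following form. If $A,A'$ are disjoint sets of at least two elements each in a 3-connected matroid, then some set of other elements can be contracted so that the spans of $A$ and $A'$ meet in dimension at least two.

**Lemma 2.** *Let $N$ be 3-connected and let $(W_1,W_2)$ be a separation of order two. Put $P=W_1\cap W_2$ and $X=N\setminus W_2$.*

*(i) By contracting members of $X$ whose span meets $P$ trivially, and deleting others, we can turn $X$ into a triangle $T\subseteq P$ or into a claw with differences $T$. Thus $(N\cap W_2)\cup T$ is a system with no new links among $N\cap W_2$. The triangle $T$ depends neither on the choices nor on the side reduced.*

*(ii) If a star $S$ crosses the separation, we can obtain a claw in which two members of $S\cap X$ become $u_1$ and $-u_2$. Moreover, the sum of $S\cap X$ is $u_1-u_2$.*

*Proof.* (i) Choose a basis $I\subseteq X$ of $W_1$ modulo $P$. Write each $v\in X$ as $\bar v+\sum_{i\in I}v_i\,i$ with $\bar v\in P$. The nonzero $\bar v$ form a system spanning $P$. If it is a triangle, contract $I$. Otherwise it is $\{\pm a,\pm b\}$.

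In that case, form the bipartite graph between $X$ and a copy of $I$ that joins $v$ to $i$ when $v_i\ne0$. It contains a path from some $u$ with $\bar u=\pm a$ to some $v$ with $\bar v=\pm b$. Otherwise $I$ splits into $I_a,I_b$ with $X\subseteq\langle a,I_a\rangle\cup\langle b,I_b\rangle$. Assuming $I_a\ne\emptyset$ by symmetry, the pair $(\langle a,I_a\rangle,\,W_2+\langle I_b\rangle)$ would be a separation of order one.

Take a shortest such path $u,i_1,v^1,i_2,\dots,v^{k-1},i_k,v$. It is induced, and $\overline{v^j}=0$ for all $j$. Put
$$J=(I\setminus\{i_1,\dots,i_k\})\cup\{v^1,\dots,v^{k-1}\}.$$
Then $\langle J\rangle$ is a hyperplane of $\langle I\rangle$, modulo which $i_1,\dots,i_k$ are nonzero and parallel. So in $N/J$ the vectors $u,v,i_1$ are independent and lie outside $W_2$. Modulo $W_2$ they belong to a one-dimensional system, and hence agree up to sign. With suitable signs they are the legs $u_1,u_2,u_3$ of a claw. Note that $u_1-u_3=\pm a$ and $u_2-u_3=\pm b$.

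If we reduce both sides, the two resulting triangles lie in one two-dimensional system. They are therefore equal, which proves the last assertion.

(ii) The sum of $A=S\cap X$ lies in $P$, so $|A|\ge2$. No two members of $A$ are opposite, by Lemma 1(iii). Tutte's theorem for $A$ and $N\cap W_2$ gives $C\subseteq X$ with $\langle C\rangle\cap P=0$ and $P\subseteq\langle A,C\rangle$. Choose $I$ to contain a basis of $C$. Then the images of $A$ span $P$. Choose $I'$ in the same way for $A'=S\setminus W_1$.

Apply Lemma 1(ii) to $N/(I\cup I')$. This contraction is $\{\pm a,\pm b\}$. The nonzero members of $S$ in it are some $e\in A$, $e'\in A'$ on the line of $a$ and some $f\in A$, $f'\in A'$ on the line of $b$. In particular, the construction in (i) gives a claw.

Now contract $J$, $I'$, $u_1$ and $u_2$. The result is one-dimensional, and $e',f'$ are nonzero in it. By Lemma 1(i), all of $A$ lies in $\langle u_1,u_2\rangle$ modulo $J$. Comparing with the images modulo $u_3$, we find that in $N/J$ we have $e=\pm u_1$ and $f=\pm u_2$, while the rest of $A$ vanishes. The signs are opposite, as otherwise contracting $N\cap W_2$ would link $e$ and $f$. Exchange $u_1$ and $u_2$ if necessary. □

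### 3.3 A Separation That No Star Crosses

In this subsection $N$ is 3-connected. We use two theorems of Seymour.

- **Decomposition** [Sey80a]. A 3-connected regular matroid is graphic, cographic or $R_{10}$, or it can be partitioned into two sets of at least four elements whose ranks sum to at most its rank plus two. In the last case our system has a separation of order two. Deleting any element of $R_{10}$ gives the graphic matroid of $K_{3,3}$.
- **Two paths** [Sey80b]. Let $a,b,c,d$ be distinct vertices of a nonplanar graph. If every nonempty set of other vertices has at least four neighbours outside itself, then there are disjoint paths from $a$ to $c$ and from $b$ to $d$.

A *frame* consists of a subspace $W_0$ and proper subspaces $W_1,\dots,W_k$ of $W$, called *boxes*, where $k\ge0$. We require that these spaces cover $N$, that each $P_i=W_i\cap W_0$ is a plane different from $W_i$, and that $W/W_0=\bigoplus_{i\ge1}W_i/P_i$.

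Each box forms a separation of order two with the sum of the other spaces. Let $T_i$ be its triangle. Reducing all boxes by Lemma 2(i) gives a system in $W_0$, the *core*
$$N_0=(N\cap W_0)\cup T_1\cup\dots\cup T_k.$$
In any separation of $N_0$, each $T_i$ lies in one of the two subspaces, because two of its three pairs do. Adding $W_i$ to that subspace, for each $i$, extends the separation to $N$ with the same order. In particular, cores are 3-connected.

**Lemma 3.** *If $N$ is not cographic, it has a frame of one of the following kinds.*

*(F1) The core is a triangle and $k\ge3$.*

*(F2) The core is $R_{10}$ or the graphic system of a 4-connected nonplanar graph, and the $T_i$ are distinct.*

*Proof.* Choose a frame with a non-cographic core and with $\dim W_0$ minimal. There is one, since $W_0=W$ is allowed.

Suppose $N_0$ has no separation of order two. Then it is $R_{10}$ or graphic. In the second case its graph is nonplanar. It is also 4-connected, since a vertex cut of size $j$ gives a separation of order $j-1$. So (F2) holds unless two boxes have the same plane. In that event, these two boxes and the sum of the remaining spaces give (F1).

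Now let $(U,U')$ be a separation of $N_0$ of order two, with plane $P$. Extend it to a separation $(\hat U,\hat U')$ of $N$, with triangle $T$. The space $U$, the boxes assigned to it, and the new box $\hat U'$ form a frame. There is a corresponding frame for $U'$. By minimality both cores are cographic, say with connected graphs $G$ and $G'$. These graphs are 3-edge-connected, and $T$ is a minimal cut in each.

Suppose that in both graphs one shore of this cut is acyclic. Such a shore is a single vertex, since a tree on $t$ vertices would have at least $t+2$ outgoing edges. Delete these two vertices and join corresponding edges. Circulations of the new graph are pairs of circulations of $G$ and $G'$ that agree on $T$. So its cographic system contains $N_0$, a contradiction.

Hence both shores contain a cycle in one of the graphs, say $G$. Let $U_1,U_2$ be spanned by $T$ and the edges of the respective shore. Each is a proper subspace of $U$, since it vanishes on a cycle of the other shore. Counting cycle space dimensions gives $\dim U_1+\dim U_2=\dim U+2$, so $U_1\cap U_2=P$. Add each box assigned to $U$ to a space $U_j$ containing its triangle. The two resulting spaces and $\hat U'$ are the boxes of a frame (F1). □

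When $T$ is the triangle on vertices $p,q,w$ of a graph, the legs of a claw are, up to a common sign, $(p,s),(q,s),(w,s)$ for a new vertex $s$, its *centre*.

**Lemma 4.** *Let $H$ be 4-connected and nonplanar.*

*(i) Replace the edges of a triangle $pqw$ by a claw with centre $s$. For every edge $cd$ of $H$ with $d\ne p$, the new graph has disjoint paths from $p$ to $c$ and from $s$ to $d$.*

*(ii) Replace two different triangles $pqw$ and $p'q'w'$ by claws with centres $s,s'$. There are disjoint paths from $p$ to $p'$ and from $s$ to $s'$, except possibly in the following case: $p\ne p'$, and the triangles share exactly one vertex, which is $p$ or $p'$ and has degree four in $H$.*

*Proof.* For (i), ignore the primed objects. Obtain $G$ from $H$ by adding the claws and deleting only $pq,pw,p'q',p'w'$. It suffices to find the paths in $G$. Indeed, the path from $s$ uses $q$ or $w$, so the other path cannot use the edge $qw$. If the path from $s$ uses that edge, it can be shortened. The same applies to $q'w'$.

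If $c=p$ in (i), or $p'=p$ in (ii), use that $H-p$ is connected. Otherwise the four terminals are distinct. Contracting $ps$ and $p's'$ turns $G$ into $H$, so $G$ is nonplanar. By the two paths theorem, we may assume that some nonempty set $A$ of non-terminals has a neighbourhood $\Gamma$ in $G$ of size at most three.

The contraction maps $\Gamma$ onto the neighbourhood $Z$ of $A$ in $H$. By 4-connectivity, $Z=V(H)\setminus A$, and $A$ induces a connected graph. We distinguish two situations.

- *Type 1:* $s\notin\Gamma$. Then $Z=\{p,q,w\}$.
- *Type 2:* $p\notin\Gamma$. Then the neighbours of $p$ in $H$ are among $q,w$ and $Z\setminus\{p\}$. So $|Z|=3$, both $q,w$ lie in $A$, and $p$ has exactly these four neighbours.

In (i) we have $Z=\{p,c,d\}$, so $p$ is of one of the types. For type 1, join $p$ to $c$ through $A$ and take the edge $sd$. For type 2, take the edge $pc$ and join $s$ to $d$ through $A$.

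In (ii), at least one of $p,p'$ has a type, as $|\Gamma|\le3$. Then $|Z|=3$, and so both have a type. They are not both of type 1, since the triangles differ. If both are of type 2, take the edge $pp'$ and join $s$ to $s'$ through $A$. If the types differ, we are in the stated exception. □

**Lemma 5.** *If $N$ is 3-connected and not cographic, then either every star has at most three members, or some separation of order two is crossed by no star.*

*Proof.* Take a frame from Lemma 3, and first let $k=0$. In a 4-connected nonplanar graph, two arcs are linked unless the head of one is the tail of the other. This follows from the two paths theorem for disjoint arcs, and from 2-connectivity otherwise. It also holds in $K_{3,3}$, by inspection. Pairwise unlinked arcs thus have distinct heads and distinct tails, and each meets all the others, so there are at most three. Any four members of $R_{10}$ lie in a copy of $K_{3,3}$, so this case is covered as well.

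Now let $k\ge1$. The core contains a triangle, so it is not $R_{10}$. Let $H$ be its graph. Suppose a star $S$ crosses the separation of box 1.

Call box $i$ *active* if $S$ meets $W_i\setminus P_i$. Box 1 is active, and $S$ crosses the separation of every active box. By Lemma 2(ii), an active box reduces to a claw in which two members of $S$ become $(p_i,s_i)$ and $(s_i,q_i)$. The members of $S$ in $W_i\setminus P_i$ sum to $(p_i,q_i)$. To test whether two members are linked, we reduce the boxes that contain them to these claws and all other boxes to triangles. A link found in this way is a link in $N$.

In case (F1), $S\not\subseteq W_1$ gives a second active box, say box 2. A third box supplies all edges of $H$. Join $p_1$ to $p_2$ directly, and join $s_1$ to $s_2$ through another vertex of $H$. This links two members of $S$, a contradiction.

In case (F2), Lemma 4(ii) shows that the $p_i$ of the active boxes are distinct. Suppose $S$ has a member $(c,d)\in W_0$. Apply Lemma 4(i) to $(p_i,s_i),(c,d)$ and to $(q_i,s_i),(d,c)$. It gives $(c,d)=(q_i,p_i)$ for every active $i$. So only box 1 is active, and every member of $S\cap W_0$ lies in $P_1$. Then $S\subseteq W_1$, a contradiction.

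Hence $S\cap W_0=\emptyset$, and the arcs $(p_i,q_i)$ sum to zero. They form vertex-disjoint directed cycles. For distinct active $i,j$, apply Lemma 4(ii) to $p_i,p_j$ and to $q_i,q_j$. It shows that $T_i$ and $T_j$ share exactly one vertex, which has degree four and is an end of both arcs. So there are exactly three active boxes, and their arcs form a triangle $p_1p_2p_3$.

All neighbours of each $p_i$ lie in the two active triangles containing it. Thus the set $\{p_1,p_2,p_3\}$ has only three neighbours outside itself, namely the third vertices of the active triangles. By 4-connectivity, $H$ has just these six vertices. Each $p_i$ misses a different one of the other three. So $H$ is a subgraph of the octahedron, and it is planar. This is a contradiction. □

### 3.4 Randomized Roundings

*Proof of Theorem 3.* We use induction on $d=\dim W$ and take the first of the following cases that applies.

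**A separation of order zero.** Every star splits into a star on each side. Round the two sides independently.

**A separation of order one.** Contract a basis of one side modulo the common line, chosen from $N$. This gives systems $N_i=(N\cap W_i)\cup\{\pm g\}$ for $i=1,2$. The pair $\pm g$ is the same in both, as we see by making both contractions. Round both systems. Since $\eta(g)$ has the same distribution in the two roundings, we can couple them so that they agree on $g$ and are independent given $\eta(g)$.

A star inside $W_i$ is a star of $N_i$. Let $S$ be a crossing star, and put $S_1=S\cap W_1$ and $S_2=S\setminus W_1$. By Lemma 1(iii), the sum of $S_1$ is a nonzero multiple of $g$. At most one member of $S_2$ has image $g$ in $N_1$, and at most one has image $-g$. So, after choosing the sign of $g$, the nonzero images of $S$ in $N_1$ form the star $S_1\cup\{-g\}$. In $N_2$ they likewise form the star $S_2\cup\{g\}$. We list these stars in the recursion.

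Let $\theta=\{\xi(g)\}$. If $\theta=0$, the two sides are independent. Otherwise write the generating polynomials of the two stars as $A_i+tC_i$, where $t$ is the variable of $-g$ or $g$, respectively. Exactly one of $-g$ and $g$ is rounded up. So the generating polynomial of $S$ is
$$\frac{A_1C_2}{\theta}+\frac{C_1A_2}{1-\theta}.$$
This is the coefficient of $t$ in the stable polynomial $(A_1+\frac{t}{1-\theta}C_1)(A_2+\frac t\theta C_2)$, and so it is stable.

**A separation of order two that no listed star crosses.** By Lemma 2(i), each listed star is a star of one of the systems $(N\cap W_i)\cup T$. Round both. Write $T=\{\pm a,\pm b,\pm c\}$ with $a+b+c=0$. After subtracting floors, the rounded values of $a,b,c$ form a binary triple with a fixed sum. Such triples are affinely independent, so their distribution is determined by their mean. We can therefore couple the two roundings to agree on the common plane.

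**All listed stars have at most three members.** One, two or three binary variables with a fixed sum are always strongly Rayleigh. Indeed, they are constant, or their generating polynomial is a non-negative linear form, possibly after complementing. So any rounding will do. The polytope
$$\{\eta:\lfloor\xi(e)\rfloor\le\eta(e)\le\lceil\xi(e)\rceil\text{ for all }e\in N\}$$
has vertices that are integral on $N$. Starting from $\xi$, repeatedly choose a line through the current point in its minimal face, and move to an endpoint with probabilities preserving the mean.

**The remaining case.** By Lemma 5, $N$ is the cographic system of a simple 3-connected graph. Let $S$ be a star with at least four members. Its sum vanishes on all circulations, so by Lemma 1(iii) it is a minimal cut, directed from one shore to the other. By Lemma 1(i), no cycle contains three of its edges.

In a 3-connected graph, three edges lie on a cycle unless they share a vertex or form a cut. For disjoint edges this is due to Lovász [Lov79, Problem 6.67]. If exactly two of them meet at some vertex, it follows because deleting that vertex leaves a 2-connected graph. No three edges of $S$ form a cut, so any three share a vertex. Hence $S$ consists of all arcs leaving, or all arcs entering, one vertex. Theorem 2 applies.

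**Running time.** To find a separation of order $k\le2$, take the pairs $\pm e$ as blocks. For $k=2$, take the listed stars as further blocks. Prescribe $k+1$ independent vectors on each side, in all possible ways, and minimize the sum of the dimensions of the two sides over all bipartitions of the blocks. This is submodular minimization, and a value of at most $d+k$ gives the required separation. The graph of a cographic system can also be found in polynomial time [Sch03].

To couple two roundings, sample the side of larger dimension once. Then sample the other side repeatedly until the two agree on the intersection. There are at most three possible values there, so the expected number of attempts is at most three. The expected number of calls thus satisfies
$$c(d)\le1+c(d_1)+3c(d_2),\qquad d_2\le d_1<d,\quad d_1+d_2\le d+2.$$
By induction $c(d)\le C(d-2)^3$ for $d\ge3$ and a suitable constant $C$. □

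## 4 Randomized Roundings of Circulations

We now prove Theorem 2. Delete the edges with integral flow and treat the remaining components independently. So assume that the graph is connected.

Put $p(a)=\{\xi(a)\}$ and $r(a)=1-p(a)=p(\bar a)$. For sets of arcs, $p$ and $r$ denote products. The arcs that are rounded up form an orientation. Flow is conserved exactly if each vertex $v$ has out-degree $d_v=\sum_{a\text{ leaves }v}p(a)$, which is a positive integer. Let $\Omega$ be the set of these orientations. It is nonempty by the integrality of flow polytopes.

### 4.1 The Distribution

For $O\in\Omega$, the values $r(a)$, $a\in O$, form a positive circulation $\rho_O$. By the matrix-tree theorem, the sum $\tau(O)=\sum_Tr(T)$ over the spanning arborescences of $O$ directed towards a root is positive and independent of the root. Following [NPS22], choose $O$ with probability $\pi(O)$ proportional to
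$$w(O)=\frac{\tau(O)}{r(O)}=\sum_T\frac1{r(O\setminus T)}.$$

For a directed cycle $C\subseteq O$, let $F_C$ be the total $r$-weight of the spanning forests of $O$ that are directed towards the roots $V(C)$. Let $O^C$ arise from $O$ by reversing $C$. Put $Q(O,O^C)=r(C)F_C/\tau(O)$, and let $Q$ be zero on all other pairs. The quantity
$$w(O)Q(O,O^C)=F_C/r(O\setminus C)$$
does not change when $C$ is reversed. So $Q$ is reversible with respect to $\pi$.

**Lemma 6.** *Under $\pi$, each arc $a$ is present with probability $p(a)$, and the arcs leaving any vertex are strongly Rayleigh.*

*Proof.* Adding $a\in O$ to an arborescence rooted at its tail creates exactly one cycle. Hence $\sum_{C\ni a}Q(O,O^C)=r(a)$. Reversibility gives $\Pr(a\in O)\,r(a)=\Pr(\bar a\in O)\,p(a)$, which is the first claim.

Fix a vertex $q$. Let $z_a$ be a variable of its own if $a$ leaves $q$, and put $z_a=t_v$ if $a$ leaves $v\ne q$. The polynomial
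$$\sum_{T\text{ spanning tree}}\ \prod_{\{a,\bar a\}\notin T}\Big(\frac{z_a}{r(a)}+\frac{z_{\bar a}}{r(\bar a)}\Big)\tag{2}$$
is stable. Each term of its expansion is a tree together with an orientation of the other edges. Directing the tree towards $q$ adds one outgoing arc at every other vertex, and none at $q$. So the coefficient of $\prod_{v\ne q}t_v^{d_v-1}$ is $\sum_{O\in\Omega}w(O)\prod_{a\in O,\ a\text{ leaves }q}z_a$. It is stable, as required. □

### 4.2 Generation

The next lemma is an instance of Izmestiev's theorem on the Hessian of the volume of a polar polytope [Izm10]. We give a direct proof from Prékopa's theorem that marginals of log-concave functions are log-concave [Pré73].

**Lemma 7.** *Every $g:\Omega\to\mathbb R$ satisfies*
$$\operatorname{Var}_\pi g\le\tfrac12\sum_{O,O'}\pi(O)Q(O,O')\,(g(O)-g(O'))^2.$$

*Proof.* Assume $E_\pi g=0$. Let $c$ range over the linear functions on circulations, that is, over antisymmetric arc costs modulo potentials. The costs of the fundamental cycles of a spanning tree are coordinates on this space, and all trees give the same Lebesgue measure. By Prékopa's theorem,
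$$\Phi(t)=\int\min_{O\in\Omega}\exp\big(tg(O)-c(\rho_O)\big)\,dc$$
is log-concave in $t$.

An orientation $O$ maximizes $c(\rho_O)$ exactly if it has no directed cycle of negative cost. Fix a root $q$ and use the distances to $q$ as potentials. The reduced costs are non-negative on $O$ and vanish on an arborescence $T$ towards $q$, which is unique for almost all $c$. So the region in which $O$ is optimal is tiled by one orthant for each $T$. The integral of $e^{-c(\rho_O)}$ over this orthant is $1/r(O\setminus T)$.

Draw $c$ with density proportional to the integrand of $\Phi(0)$. Then the optimal $O$ has distribution $\pi$. Given $O$, the arborescence $T$ has probability $r(T)/\tau(O)$. Given both, the reduced costs on $O\setminus T$ are independent exponentials with rates $r(a)$. Dominated convergence gives $\Phi'(0)=\Phi(0)E_\pi g=0$. Hence $\Phi(t)\le\Phi(0)$.

Put $\Delta_{O'}=c(\rho_O)-c(\rho_{O'})$, which is the total cost of $O\setminus O'$. Then
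$$1\ge E\min_{O'}e^{tg(O')+\Delta_{O'}}\ge E\Big[e^{tg(O)}\Big(1-\sum_{O'\ne O}\big(t(g(O)-g(O'))-\Delta_{O'}\big)_+\Big)\Big].\tag{3}$$

Fix $O\ne O'$ and an arc $a\in O\setminus O'$, and take its tail as the root. Given $T$, the variable $\Delta_{O'}$ is a sum of independent exponentials. There is just one summand exactly if $O\setminus O'$ is a cycle $C$ with $C\setminus\{a\}\subseteq T$. This has probability $Q(O,O')/r(a)$. Therefore, as $s\downarrow0$,
$$E\big[(s-\Delta_{O'})_+\mid O\big]\le\tfrac12Q(O,O')s^2+O(s^3).$$
Comparing the terms of order $t^2$ in (3) gives $\operatorname{Var}_\pi g\le\sum\pi(O)Q(O,O')(g(O)-g(O'))_+^2$. By reversibility this is the claim. □

**Lemma 8.** *For all $O\in\Omega$ we have $\pi(O)\ge2^{1-|V|}p(O)$.*

*Proof.* The symmetric part of the reduced Laplacian of $O$ is half the reduced undirected Laplacian with the same weights. Adding a skew-symmetric matrix to a positive definite one does not decrease the determinant. Summing over undirected spanning trees, we get
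$$w(O)\ge2^{1-|V|}\sum_T\frac1{r(O\setminus T)}\ge2^{1-|V|}p(O)\sum_T\prod_{\{a,\bar a\}\notin T}\frac1{p(a)r(a)}.$$
The last sum is the value of (2) with all variables equal to one. It is at least $\sum_{O'}w(O')$. □

*Proof of Theorem 2.* By Lemma 6 it remains to sample from $\pi$.

*The start.* Draw an orientation in $\Omega$ with arc probabilities $p$ by unbiased cycle cancelling [KP15]. The expectation of $\log_2(1/p(O))$ is a sum of $m$ binary entropies. So after at most two expected attempts we have an $O_0$ with $p(O_0)\ge4^{-m}$. Lemma 8 gives $\pi(O_0)\ge8^{-m}$.

*The chain.* In one step, choose $a\in O$ uniformly, and do nothing with probability $1-r(a)/2$. Otherwise walk from the head of $a$, choosing outgoing arcs of $O$ proportionally to $r$, until the tail of $a$ is reached. Erase the loops, and reverse the cycle formed by this path and $a$.

By Wilson's theorem [Wil96], the path is distributed as in a random arborescence with weights $r$. So $C$ is reversed with probability $|C|Q(O,O^C)/(2m)\ge Q(O,O^C)/m$. The chain is lazy and reversible, and its spectral gap is at least $1/m$ by Lemma 7.

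Let $r_v$ be the sum of the weights leaving $v$, and let $\sigma=\sum_vr_v\le m$. The expected return time of the walk to $v$ is $\sigma/r_v$. So one step takes at most $|V|\sigma/(2m)$ moves in expectation. With a search tree at each vertex, it costs $O(|V|\log m)$ expected time.

*Exactness.* We remove the remaining error by a rarely executed exhaustive computation, as in [GLMP24]. Put $\varepsilon=8^{-m}$, and call $O$ *heavy* if $w(O)\ge16^{-m}w(O_0)$. This can be tested with two determinants. Heavy orientations have $\pi(O)\ge128^{-m}$, and the others have total probability at most $\varepsilon$.

Let $\nu$ be the distribution after $6m^2$ steps. The spectral gap bound gives, for heavy $O$,
$$\Big|\frac{\nu(O)}{\pi(O)}-1\Big|\le\frac{e^{-6m}}{\sqrt{\pi(O_0)\pi(O)}}\le\varepsilon.$$
If the final state is heavy, output it with probability $1-\varepsilon$. The resulting sub-probability measure $\nu'$ satisfies $\nu'\le\pi$ and has mass at least $1-3\varepsilon$. If nothing was output, compute $\pi-\nu'$ from the transition matrix in time $4^mm^{O(1)}$, and sample proportionally to it. This adds $O(1)$ expected time, and the output has distribution exactly $\pi$. □

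## 5 Bipartite Edge Weights and Other Constraints

**Corollary 1.** *Edge weights in $[0,1]$ on a bipartite graph $(V,E)$ have a degree preserving randomized rounding that is strongly Rayleigh at every vertex. It can be sampled exactly in expected time $O(|V||E|^2\log|E|)$.*

*Proof.* Direct the edges from one class to the other. Complete the weights to a circulation using one new vertex adjacent to all others, and apply Theorem 2. □

For an arbitrary family $\mathcal S$, we can still treat any one of its members.

**Corollary 2.** *Let $B$ be totally unimodular, and suppose that all $x\in\{0,\frac12\}^n$ have roundings satisfying (A1)–(A3). Fix $S\in\mathcal S$. Then every $x\in[0,1]^n$ has a rounding satisfying (A1) and (A2) for which $(y_j)_{j\in S}$ is strongly Rayleigh.*

*Proof.* We may assume $S\neq\emptyset$. As in the proof of Theorem 1, the $e_j$, $j\in S$, are pairwise unlinked. Let $g$ be their sum. In every one-dimensional contraction, $g$ is zero or a member of the system. So $N\cup\{\pm g\}$ is a system.

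Suppose two of the $e_j$ become linked modulo a hyperplane $\langle J,g\rangle$, where $J\subseteq N$ and $g\notin\langle J\rangle$. The images of the $e_j$ sum to zero, so at least four are nonzero. Lemma 1(ii) for $N/J$ then gives $g\in\langle J\rangle$, a contradiction. As in the proof of Theorem 1, $-g$ is not linked to any of them either. So the $e_j$ and $-g$ form a star, and Theorem 3 applies. □

For disjoint cardinality constraints we may take $S=[n]$, which makes the whole vector strongly Rayleigh.

Theorem 1 also covers systems that are not circulation problems. For an example, take a variable for each vertex of a nonplanar bipartite graph and a constraint of size two for each edge. Let each of these variables also be an edge weight in a separate bipartite rounding problem. To verify (a), round the vertex variables equal to $\frac12$ with one coin, the two classes in opposite directions. Then round each bipartite problem conditionally on its shared variable. The system contains a nonplanar graphic system, so it is not cographic.

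## 6 Some Cautions

The conclusion of Theorem 1 does not hold for digit by digit rounding. Take one global cardinality constraint, $n=2k+2$ and $x=(\frac14,\frac12,\dots,\frac12,\frac34)$, and pair variables greedily in their natural order. Depending on the first coin, the second round uses the pairs $(1,2),(3,4),\dots$ or the pairs $(2,3),(4,5),\dots$. The number of $i\in[k]$ with $y_{2i}=y_{2i+1}$ is 1-Lipschitz and has mean $k/4$. It is zero with probability at least $\frac12$, so (1) fails for large $k$.

Our simultaneous guarantee needs the sets to lie inside cardinality constraints of $B$. Theorem 1 of [Doe06] allows an arbitrary family $\mathcal S$. For such a family we prove only Corollary 2, and we do not know whether one rounding can be strongly Rayleigh on all its members. Finally, our sampler is slower than those of [Doe06, KP15], and we make no new claim about derandomization.
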